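# Approximability of stochastic capacity expansion with multiple sources and metric shipping costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage capacity expansion on an explicit scenario tree with many sites, metric shipping costs, and permanent, contract and spot capacity sold in unlimited numbers of modules at arbitrary prices. Let $L$ bound how far ahead a contract reaches, let $U$ be the ratio of the largest module size to the smallest, and let $\alpha=\log 2L+\log\log 4U$. We show that the worst-case integrality gap of the natural LP relaxation is $\Theta(\alpha)$, and we give a randomized $O(\alpha)$-approximation algorithm for any number of periods, scenarios and sites. When $L$ or $U$ is unbounded, no constant ratio is possible unless P = NP. For some $\gamma>0$, the ratio $O(\alpha^\gamma)$ is impossible unless NP has quasi-polynomial algorithms.

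**Keywords:** Capacity expansion; Multi-stage stochastic integer programming; Contract; Online rounding; Hardness of approximation

## 1. Introduction

A firm that serves a region must decide where to hold capacity, when to acquire it, and on what terms. It can own the capacity, hold it under a contract that expires, or buy it on the spot market. For a single resource, Taghavi and Huang [18] showed that the multi-stage stochastic model with permanent capacity, one-period contracts and a spot market is totally unimodular. With several sites integrality is lost, because an indivisible module at one site can stand in for modules elsewhere. In this paper, we determine how much is lost in the worst case when shipping costs form a metric. The loss is bounded in terms of the contract lengths and module sizes alone, and some dependence on each is unavoidable unless P = NP.

Scenario-tree models with several resources were studied by Ahmed et al. [1]. Huang and Ahmed [8] gave an asymptotically optimal method that rounds one resource at a time. Taghavi and Huang [19] extended this approach to networks with multiple sources, and Yu and Shen [21] extended it to risk-averse objectives. These methods do not need metric costs, but their guarantees are asymptotic or depend on the prices and demands.

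Guarantees that hold for all prices and demands come from facility location. The one-period problem with modules has a 2-approximation [11]. Deterministic leasing of uncapacitated facilities, introduced by Anthony and Gupta [2], has a 3-approximation [12]. For multi-stage uncapacitated facility location, Swamy and Shmoys [17] obtained a ratio linear in the number of stages. Byrka and Srinivasan [3] removed this dependence for covering programs by rounding online, and Lattanzi et al. [9] studied online rounding for uncapacitated facility location. None of these works combines capacity limits, expiry and a scenario tree.

We follow the tree notation of [18]. A node $n$ of the scenario tree $\mathcal T$ has period $t_n$ and probability $p_n$. The root is in period 0, and $\mathcal P(n)$ is the path from the root to $n$, including both ends. Capacity is sold through a finite set of *offers*. Offers and customers have locations in a metric space with distance $\delta$.

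*Parameters:*

- $n(q)$: the node at which offer $q$ can be taken;
- $u_q>0$ and $c_q\ge0$: the size and price of one module of offer $q$;
- $I_q$: the *calendar* of $q$, that is, the set of periods $t\ge t_{n(q)}$ in which its modules can be used;
- $d_{jn}\ge 0$: the demand of customer $j$ at node $n$.

*Decision variables:*

- $x_q$: the number of modules bought under offer $q$;
- $f_{qjn}$: the fraction of $d_{jn}$ served by these modules.

The offers usable at $n$ form the set $Q(n)=\{q: n(q)\in\mathcal P(n),\ t_n\in I_q\}$. Omitting pairs $(j,n)$ with zero demand, the problem is

$$
\begin{aligned}
\text{Min}\quad &\sum_q p_{n(q)}c_qx_q+\sum_{n\in\mathcal T}p_n\sum_j\sum_{q\in Q(n)}d_{jn}\,\delta(j,q)f_{qjn}\\
\text{s.t.}\quad &\sum_{q\in Q(n)}f_{qjn}=1 &&\forall\, j,n,\\
&\sum_j d_{jn}f_{qjn}\le u_qx_q &&\forall\, n,\ q\in Q(n),\\
&0\le f_{qjn}\le x_q &&\forall\, j,n,\ q\in Q(n),\\
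&x_q\in\mathbb Z^+ &&\forall\, q.
\end{aligned}\tag{1}
$$

We assume that the data are rational and that (1) is feasible. The constraints $f_{qjn}\le x_q$ are redundant for integral $x$, but we keep them in the LP relaxation.

Let $L\ge1$ be an integer such that every calendar $I_q$ contains either all or none of the periods after $t_{n(q)}+L$. Let $U=\max u_q/\min u_q$. The *size class* of $q$ is $s(q)=\lfloor\log u_q\rfloor$, where $\log$ has base 2. Put

$$
K=(L+2)\times(\text{number of size classes that occur}),\qquad \alpha=\log 2L+\log\log 4U .
$$

Then $\log K=O(\alpha)$. Spot, one-period contract and permanent capacity bought in period $t$ have calendars $\{t\}$, $\{t+1\}$ and $\{t+1,t+2,\dots\}$, so they give $L=1$. With these sources, one location and unit modules, (1) is the model of [18].

**Theorem 1.** *Let $(x^*,f^*)$ be a rational feasible solution of the LP relaxation of (1), and let $\lambda=40+\lceil 8\ln K\rceil$. A randomized polynomial-time algorithm returns a solution of (1) that is always feasible and has the following properties.*

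1. *$\mathbb E\,x_q\le96\lambda x_q^*$ for every offer $q$.*
2. *At every node, the expected shipping cost is at most 30 times that of $f^*$.*
3. *The purchases at node $n$ use only $K$ and the offers and values $x^*_q$ on $\mathcal P(n)$.*

*In particular, (1) has a randomized $O(\alpha)$-approximation algorithm.*

For the three sources of [18], each with its own module size, $K\le9$ and the ratio is an absolute constant.

Our lower bounds hold in each of three special cases, all with a single customer:

- **(A)** There is one location, modules have unit size, and every calendar is an interval of future periods.
- **(B)** Locations lie on a line, modules have unit size, and every calendar is an interval that begins in the period after the purchase.
- **(C)** Locations lie on a line, all capacity is permanent, and module sizes are arbitrary.

Thus $U=1$ in (A) and (B), and $L=1$ in (C).

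**Theorem 2.** *For every bound on $L$ in cases (A) and (B), and every bound on $U$ in case (C), there are instances with integrality gap $\Omega(\alpha)$. Hence the worst-case integrality gap of (1) under given bounds $L$ and $U$ is $\Theta(\alpha)$.*

**Theorem 3.** *In each of the cases (A), (B) and (C), with $L$ or $U$ unbounded, no polynomial-time algorithm has a constant ratio unless P = NP. There is a constant $\gamma>0$ such that none has ratio $O(\alpha^\gamma)$ unless every problem in NP can be solved in quasi-polynomial time.*

Theorem 1 is proved in Section 2, and Theorems 2 and 3 in Section 3.

## 2. Algorithms

Prices are arbitrary, so a shortage discovered at a node may be impossible to repair there at a reasonable cost. The algorithm therefore raises its purchasing rate while a shortage is still developing. As in quasi-uniform sampling [20], we bound the expected purchase under each offer separately.

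### 2.1. Purchasing algorithm

Index the offers in nondecreasing order of $t_{n(q)}$, and give offer $q$ the *mass* $y_q=4x_q^*$. We write $y(S)=\sum_{q\in S}y_q$, and likewise for other vectors.

For an offer $q$, a period $t\in I_q$ and an occurring class $s\le s(q)$, we call

$$
\{q'\le q:\ n(q')\in\mathcal P(n(q)),\ t\in I_{q'},\ s(q')\ge s\}
$$

a *pool ending at $q$*. Three properties follow from the definition.

- **(P1)** If $V$ is a pool and $q\in V$, then $V_{\le q}=\{q'\in V:q'\le q\}$ is a pool ending at $q$.
- **(P2)** At most $K$ pools end at $q$, because for fixed $s$ all periods $t>t_{n(q)}+L$ give the same pool.
- **(P3)** For each node $n$ and occurring class $s$, the set $\{q\in Q(n):s(q)\ge s\}$ is empty or a pool.

Let $V(o,\rho)$ be the set of offers in $V$ within distance $\rho$ of offer $o$. For $a\ge0$, let $\langle a\rangle$ be the random variable with values in $\{\lfloor a\rfloor,\lceil a\rceil\}$ and mean $a$. Every sum $Y$ of independent 0–1 variables satisfies

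$$
\mathbb E\,e^{-Y}\le e^{-(1-1/e)\mathbb EY}\le e^{-0.6\,\mathbb EY}.\tag{2}
$$

This includes sums of independent variables of the form $\langle a\rangle$.

The algorithm makes a *base purchase* $B_q$ and *safety purchases* $Z_{q\ell}$ at levels $\ell=0,1,\dots$. Put

$$
Z_q^\ell=\sum_{i\le\ell}Z_{qi},\qquad \theta_\ell=1-2^{-\ell-1},\qquad \kappa_\ell=2^{\ell+1}-1 .
$$

For a pool $V$, an offer $o$ and a radius $\rho\ge0$, we call $(V,o,\rho)$ *$\ell$-short* if

$$
y(V(o,\rho))\ \ge\ \theta_\ell\bigl(1+Z^\ell(V(o,\kappa_\ell\rho))\bigr).\tag{3}
$$

**Algorithm 1.** Let $B_q=\langle40y_q\rangle$ and $N_{q\ell}=\langle\lambda4^\ell y_q\rangle$, all independent. Process the offers in order. For offer $q$:

1. Set $Z_{q0}=N_{q0}$.
2. For $\ell=0,1,\dots$, set $Z_{q,\ell+1}=N_{q,\ell+1}$ if $(V,q,\rho)$ is $\ell$-short for some radius $\rho$ and some pool $V$ ending at $q$. Otherwise set $Z_{q,\ell+1}=0$.
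3. Set $Z_q=\sum_\ell Z_{q\ell}$ and $X_q=B_q+4Z_q$, and buy $x_q=4X_q$ modules.

At each node, allocate the demand by solving a transportation problem.

**Lemma 1.** *Fix $(V,o,\rho)$ and let $m=y(V(o,\rho))$. This triple is $\ell$-short with probability at most $\exp(-\lambda2^\ell m/4)$. It is never $\ell$-short if $\lambda4^\ell y_q\ge1$ for all $q\in V$ with $y_q>0$.*

**Proof.** We may assume $m\ge\theta_\ell$. Let $S=V(o,\rho)$ and $\theta_{-1}=0$, and define the nonrandom set

$$
S'=\{q\in S:\ y(S_{\le q})\ge m\,\theta_{\ell-1}/\theta_\ell\}.
$$

The other offers form an initial segment of $S$ with mass at most $m\theta_{\ell-1}/\theta_\ell$. Hence $y(S')\ge2^{-\ell-1}m$.

Suppose the triple is $\ell$-short. We claim that $Z_{q\ell}=N_{q\ell}$ for all $q\in S'$. This is clear for $\ell=0$. For $\ell\ge1$, let $V'=V_{\le q}$, which is a pool ending at $q$ by (P1). Since $\kappa_\ell=2\kappa_{\ell-1}+1$, we have

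$$
S_{\le q}\subseteq V'(q,2\rho),\qquad V'(q,2\kappa_{\ell-1}\rho)\subseteq V(o,\kappa_\ell\rho).
$$

Together with (3), this gives

$$
y(V'(q,2\rho))\ge m\,\theta_{\ell-1}/\theta_\ell\ge\theta_{\ell-1}\bigl(1+Z^{\ell-1}(V'(q,2\kappa_{\ell-1}\rho))\bigr).
$$

So $(V',q,2\rho)$ is $(\ell-1)$-short, and the claim follows from Step 2.

By the claim and (3), shortness implies $\sum_{q\in S'}N_{q\ell}\le2m$. This sum has mean at least $\lambda2^\ell m/2$. By (2) and Markov's inequality, the probability of shortness is at most

$$
\exp(2m-0.3\lambda2^\ell m)\le\exp(-\lambda2^\ell m/4),
$$

where we used $\lambda\ge40$. Under the last hypothesis of the lemma, each $N_{q\ell}$ is at least half its mean. The sum is then at least $10m$, so shortness is impossible. □

Lemma 1 shows that Step 2 can stop after a number of levels polynomial in the encoding length of $y$. Only radii equal to distances from $q$ to offers of $V$ need to be tested. Thus Algorithm 1 runs in polynomial time and has property 3 of Theorem 1.

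**Lemma 2.** *For every offer $q$, $\mathbb E X_q\le6\lambda y_q$.*

**Proof.** Fix $\ell$ and a pool $V$ ending at $q$. For each integer $k\ge1$, let $\rho_k$ be the least radius with $y(V(q,\rho_k))\ge\theta_\ell k$, if one exists. These radii are nonrandom.

Suppose $(V,q,\rho)$ is $\ell$-short, and take $k=1+Z^\ell(V(q,\kappa_\ell\rho))$. Then $\rho_k\le\rho$, and $(V,q,\rho_k)$ is also $\ell$-short. By (P2) and Lemma 1, the test in Step 2 therefore succeeds with probability at most

$$
K\sum_{k\ge1}\exp(-\lambda2^\ell k/8)\le2\exp(-5\cdot2^\ell).
$$

The test involves only levels up to $\ell$, so it is independent of $N_{q,\ell+1}$. Consequently

$$
\mathbb EZ_q\le\lambda y_q\Bigl(1+\sum_{\ell\ge0}2\cdot4^{\ell+1}e^{-5\cdot2^\ell}\Bigr)\le1.1\lambda y_q .
$$

Hence $\mathbb EX_q\le(40+4.4\lambda)y_q\le6\lambda y_q$. □

We also record a consequence of (3). If $m=y(V(o,\rho))\ge1$ and $(V,o,\rho)$ is not $\ell$-short, then the integer $Z(V(o,\kappa_\ell\rho))$ exceeds $m-1$. Therefore

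$$
Z(V(o,\kappa_\ell\rho))\ge\lfloor m\rfloor\ge m/2.\tag{4}
$$

### 2.2. Allocation of the purchased capacity

Inequality (4) does not by itself give a cheap feasible allocation, because many disjoint balls may rely on the same modules. We construct two allocations. The safety purchases serve an offer well when the mass around it grows slowly with the radius, and the base purchases do so when it grows quickly.

Throughout this subsection, fix a pool $V$ with $y(V)\ge1$. For $0<M\le y(V)$, let $r_o(M)$ be the least $\rho$ with $y(V(o,\rho))\ge M$. The triangle inequality gives $r_{o'}(M)\le\delta(o,o')+r_o(M)$.

Let $R_o$ be the least $R\ge0$ such that

$$
4Z(V(o,R))\ge y(V(o,2R)).
$$

Such a radius always exists, since Lemma 1 and (4), with $\rho$ and $\ell$ large, give $Z(V)\ge y(V)/2$.

**Lemma 3.** *The mass of $V$ can be distributed over $V$ so that each $q$ receives at most $4Z_q$ and the mass of each $o$ moves at most $R_o$.*

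**Proof.** We verify Hall's condition by a Vitali covering argument. Given $S\subseteq V$, select $o\in S$ with the largest $R_o$, delete $V(o,2R_o)$ from $S$, and repeat until nothing remains. The sets $V(o,R_o)$ of the selected offers are disjoint, and the sets $V(o,2R_o)$ cover the original set $S$. Hence

$$
y(S)\le\sum_{o\text{ selected}}4Z(V(o,R_o))\le4Z\Bigl(\bigcup_{o\in S}V(o,R_o)\Bigr).\qquad\square
$$

To split masses, replace each $q\in V$ by an interval of length $y_q$, and let $\Omega$ be the disjoint union of these intervals. A point $\omega\in\Omega$ inherits the location and the radii $r_\omega(M)$ of its offer. The subsets of $\Omega$ used below are finite unions of intervals, and their mass is their length. The next lemma starts from the usual facility location clustering [16].

**Lemma 4.** *Let $0<M\le y(V)$. There are disjoint subsets of $\Omega$ of mass $M$, called groups, and a map $\pi$ from $\Omega$ to the groups, such that each group has a preimage of mass at most $2M$ and all of $\pi(\omega)$ lies within $5r_\omega(M)$ of $\omega$.*

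**Proof.** Write $r_o$ for $r_o(M)$. Scan the offers of $V$ in nondecreasing order of $r_o$, and make $o$ a center if no earlier center lies within $2r_o$. Any two centers $o,o'$ are more than $2\max(r_o,r_{o'})$ apart.

Assign each $\omega$ to a nearest center $o$. Then $\delta(\omega,o)\le2r_\omega$, and so $r_o\le3r_\omega$. The cell of $o$ contains every point within $r_o$ of $o$, so its mass is at least $M$.

Order each cell by distance from its center and cut it into consecutive pieces of mass $M$, the last possibly smaller. The full pieces are the groups. Map the first piece to itself and each later piece to its predecessor. Each preimage has mass at most $2M$. The group $\pi(\omega)$ lies within $\max(r_o,\delta(\omega,o))\le3r_\omega$ of $o$, and hence within $5r_\omega$ of $\omega$. □

Put $\varepsilon_\ell=\exp(-10\cdot2^\ell)$.

**Lemma 5.** *There is a random assignment of part of $\Omega$ to $V$ in which each $q$ receives mass at most $B_q$ and the following holds. For every $\omega$ and every $\ell\ge0$ with $4^\ell\le y(V)$, the point $\omega$ is assigned within distance $6^{\ell+1}r_\omega(4^\ell)$ with probability at least $1-2\varepsilon_\ell$.*

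**Proof.** *A forest of groups.* For each such $\ell$, apply Lemma 4 with $M=4^\ell$ to obtain the level-$\ell$ groups and a map $\pi_\ell$.

For $\ell\ge1$, the map $\pi_\ell$ distributes each level-$(\ell-1)$ group fractionally over the level-$\ell$ groups. The fractions received by one group sum to at most $2\cdot4^\ell/4^{\ell-1}=8$. By integrality of bipartite flows, we can give each level-$(\ell-1)$ group $G$ a parent $\pi_\ell(\omega')$, for some $\omega'\in G$, so that no group has more than eight children.

Let $G_0(\omega)=\pi_0(\omega)$, and let $G_\ell(\omega)$ be its level-$\ell$ ancestor. Let $D_\ell$ be the largest distance from $\omega$ to a point of $G_\ell(\omega)$. Lemma 4 gives $D_0\le5r_\omega(1)$ and

$$
D_\ell\le D_{\ell-1}+5\bigl(D_{\ell-1}+r_\omega(4^\ell)\bigr).
$$

By induction, $D_\ell\le(6^{\ell+1}-1)r_\omega(4^\ell)$.

*Tokens.* We may generate $B_q$ as follows. Cut $[0,\infty)$ into cells of length $1/40$, place an independent uniform token in each cell, and keep the tokens in $[0,y_q)$. Identify this interval with the interval of $q$ in $\Omega$.

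Independently give each token the mark $\ell\ge0$ with probability $2^{-\ell-1}$. A level-$\ell$ group $G$ owns the tokens in $G$ with mark $\ell$. Their number $b(G)$ has mean $20\cdot2^\ell$. No token has two owners, so any sum of $b(G)$ over distinct groups is a sum of independent 0–1 variables.

*The assignment.* Send each $\omega$ to $G_0(\omega)$. Working upward, each group assigns as much of the mass it receives as it can, up to one unit per token, and passes the overflow to its parent. Overflow at the top level stays unassigned. It suffices to show that a level-$\ell$ group $G$ overflows with probability at most $2\varepsilon_\ell$.

If $G$ overflows, let $\mathcal S$ be the subtree of groups reached from $G$ by descending through overflowing groups. Mass enters $\mathcal S$ only at level 0, and at most 2 enters at each such group. All tokens owned by $\mathcal S$ are full. Hence $\sum_{G'\in\mathcal S}b(G')<2|\mathcal S|$. For a fixed $\mathcal S$, inequality (2) bounds the probability of this event by

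$$
\prod_{G'\in\mathcal S}\exp\bigl(2-12\cdot2^{\operatorname{level}(G')}\bigr)\le\prod_{G'\in\mathcal S}\varepsilon_{\operatorname{level}(G')}.
$$

Let $\Phi(G)$ be the sum of the last product over all subtrees rooted at $G$. By induction on the level,

$$
\Phi(G)=\varepsilon_\ell\prod_{G'\text{ child of }G}(1+\Phi(G'))\le\varepsilon_\ell(1+2e^{-10})^8\le2\varepsilon_\ell.\qquad\square
$$

**Lemma 6.** *There are random numbers $\varphi_{oq}\ge0$, for $o,q\in V$, that always satisfy $\sum_q\varphi_{oq}=y_o$ and $\sum_o\varphi_{oq}\le X_q$, and for which*

$$
\mathbb E\sum_q\varphi_{oq}\,\delta(o,q)\le7y_o\,r_o(1)\qquad\forall\, o\in V.
$$

**Proof.** Regard the distribution in Lemma 3 as an assignment of all of $\Omega$. Send each $\omega$ to the nearer of its destinations in Lemmas 3 and 5, using the first if the second does not exist. Let $\varphi_{oq}$ be the mass of $o$ sent to $q$. Offer $q$ receives at most $B_q+4Z_q=X_q$.

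Fix a point $\omega$ of offer $o$. Let $\Delta$ be the distance it moves, and let $r=r_o(1)$. For an integer $\ell\ge0$, put $\rho_i=2^{(\ell+2)i}r$ for $0\le i\le2\ell$. There are two cases.

If $y(V(o,\rho_{2\ell}))\ge4^\ell$, then Lemma 5 gives $\Delta\le6^{\ell+1}\rho_{2\ell}$ with probability at least $1-2\varepsilon_\ell$.

Otherwise, since $y(V(o,\rho_0))\ge1$, some $i<2\ell$ satisfies $y(V(o,\rho_{i+1}))\le2y(V(o,\rho_i))$. By Lemma 1, the triple $(V,o,\rho_i)$ is $\ell$-short with probability at most $\varepsilon_\ell$. When it is not, (4) and $2\kappa_\ell\rho_i\le\rho_{i+1}$ give

$$
4Z(V(o,\kappa_\ell\rho_i))\ge2y(V(o,\rho_i))\ge y(V(o,2\kappa_\ell\rho_i)).
$$

Then $\Delta\le R_o\le\kappa_\ell\rho_i\le\rho_{2\ell}$.

In both cases, $\Pr(\Delta>a_\ell r)\le2\varepsilon_\ell$, where $a_\ell=6^{\ell+1}4^{\ell(\ell+2)}$. If $r=0$, it follows that $\Delta=0$ almost surely. In general,

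$$
\mathbb E\Delta\le r\Bigl(a_0+\sum_{\ell\ge0}2\varepsilon_\ell a_{\ell+1}\Bigr)\le7r .
$$

Here $a_0=6$, the first two terms of the sum are below $0.21$ and $0.06$, and the others total less than $0.01$. Integrating over the interval of $o$ completes the proof. □

### 2.3. Proof of Theorem 1

Lemma 2 gives $\mathbb Ex_q\le24\lambda y_q=96\lambda x_q^*$. It remains to exhibit a feasible allocation of small expected cost at each node $n$. Fix $n$ and drop it from the subscripts.

For customer $j$, let $C_j=\sum_qf^*_{qj}\delta(j,q)$. Call an offer of $Q(n)$ *near* if it is within $2C_j$ of $j$. By Markov's inequality, the near offers carry at least half of $j$'s assignment. Choose a median class $s_j$, so that the near offers of class at most $s_j$, and those of class at least $s_j$, each carry at least $1/4$. Restrict $j$'s assignment to the former offers and rescale it to total 1. The result $f'$ satisfies $f'\le4f^*$.

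Suppose $f'_{oj}>0$, and consider the pool $V=\{q\in Q(n):s(q)\ge s(o)\}$ given by (P3). It contains all near offers of class at least $s_j$. These lie within $4C_j$ of $o$, and their mass is at least 1 because $y_q\ge4f^*_{qj}$. Hence $r_o(1)\le4C_j$ in this pool, and also $y_o>0$.

Apply Lemma 6 once to each pool that arises in this way. Forward the demand assigned to $o$ to the offers $q$ of its pool in the proportions $\varphi_{oq}/y_o$. The expected distance travelled by a unit of $j$'s demand is at most

$$
2C_j+7\cdot4C_j=30C_j .
$$

Finally, we check the capacities. Before forwarding, the load of $o$ is

$$
\sum_jd_jf'_{oj}\le4u_ox^*_o\le2^{s(o)+1}y_o .
$$

Offers of the same class use the same pool. So the offers of class $s$ together forward at most $2^{s+1}X_q$ to $q$, and they forward nothing if $s>s(q)$. The total load of $q$ is at most $2^{s(q)+2}X_q\le u_qx_q$. The allocation is therefore always feasible, and the transportation problem finds one that costs no more. □

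## 3. Lower bounds

For unrestricted calendars, the dependence on $L$ in Theorem 1 is easily seen to be optimal. With one location and one scenario, take the elements of a set cover instance as periods and its sets as calendars. Set cover on $L$ elements is NP-hard to approximate within $(1-\epsilon)\ln L$ for every fixed $\epsilon>0$ [6]. The calendars in cases (A)–(C) are intervals, so these cases need a different argument.

### 3.1. Box covering

Let $A$ be an alphabet with at least two letters, let $h\ge1$, and put $\Lambda=|A|^h$. A *box of index $i$* is the subset of pairs $(a,b)\in A^h\times A^h$ obtained by fixing $a_1,\dots,a_i$ and $b_i,\dots,b_h$.

A *box covering instance* consists of some boxes with positive integer weights, of total weight $W$, and some pairs $(a,b)$, called *points*. Each point lies in at least one of the boxes. We seek a minimum-weight set of boxes that covers all points.

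**Lemma 7.** *For each of the cases (A)–(C), a box covering instance can be transformed, in time polynomial in $\Lambda$ and $\log W$, into an instance of (1) such that:*

1. *an integral or fractional cover of weight $w$ gives, respectively, an integral or fractional solution of cost at most $w+1$;*
2. *every integral solution costs at least the minimum weight of a cover;*
3. *$L\le2\Lambda$ in cases (A) and (B), and $U\le(2\Lambda W)^\Lambda$ in case (C).*

**Proof.** Number the strings $b$ from 1 to $\Lambda$ lexicographically, with $b_h$ most significant, and identify each string with its number. The strings $b$ allowed by a box then form an interval $[b^-,b^+]$. Put $H=2\Lambda W$. Let $\sigma=1$ in cases (A) and (B), and $\sigma=H$ in case (C).

In periods $1,\dots,h$, the tree reveals independent uniform letters $a_1,\dots,a_h$. Each resulting node $a$ is followed by a path of nodes $(a,b)$, for $b=1,\dots,\Lambda$, with $(a,b)$ in period $h+b$. Each step along this path has conditional probability $1/(\sigma H^2)$. The remaining probability goes to branches without demand.

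The customer is at position 0. Its demand is $\sigma^b$ at node $(a,b)$ if $(a,b)$ is a point, and zero at all other nodes.

A box of index $i$ becomes an offer $q$ at node $(a_1,\dots,a_i)$, priced so that $p_{n(q)}c_q$ equals the weight of the box. Its other data are:

| Case | Calendar | Position | Module size |
|---|---|---|---|
| (A) | $h+b^-,\dots,h+b^+$ | $0$ | $1$ |
| (B) | $i+1,\dots,h+b^+$ | $H^{2b^--1}$ | $1$ |
| (C) | $i+1,i+2,\dots$ | $H^{2b^--1}$ | $H^{b^+}$ |

Property 3 is immediate. In cases (B) and (C), shipping the whole demand of node $(a,b)$ from this offer contributes $H^{2(b-b^-)\cdot(-1)-1}/\Lambda$ to the objective. This is at most $1/(H\Lambda)$ if $b^-\le b$, and at least $H/\Lambda$ if $b^->b$.

Given a cover $x$, serve each point from boxes that contain it, using fractions $f\le x$. These offers are usable at the node, and their modules are at least as large as the demand. There are at most $\Lambda^2$ points, so shipping costs at most $\Lambda/H\le1$. This proves property 1.

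Now suppose that an integral solution costs less than the minimum weight of a cover. Then it costs less than $W$, it buys fewer than $W$ modules, and its boxes miss some point $(a,b)$. Every purchased offer usable at node $(a,b)$ has $b^->b$ or $b^+<b$.

In case (A), no such offer is usable, which contradicts feasibility. In case (B), offers with $b^+<b$ have expired. In case (C), they supply at most $WH^{b-1}$, which is at most half the demand. In both (B) and (C), at least half the demand therefore comes from offers with $b^->b$. This costs at least $H/(2\Lambda)=W$, a contradiction. □

### 3.2. Integrality gap

The following boxes are a form of the rectangle construction of Pach and Tardos [13]. We give a direct proof of the bound we need.

**Proof of Theorem 2.** Let $A=\{0,1\}$. For each index $i$, take all boxes with $a_i=b_i$ and give them weight 1. Such a box is described by a pair $(i,z)$, where $z=(a_1,\dots,a_i,b_{i+1},\dots,b_h)$. There are $h2^h$ boxes.

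The points are the pairs $(a,b)$ that agree in at least $h/2$ positions. A point lies in one box for each position of agreement. Giving every box the value $2/h$ yields a fractional cover of weight $2^{h+1}$.

Let $\mathcal B$ be any set of at most $h2^h/4$ boxes. Let $z^{\oplus i}$ denote $z$ with bit $i$ flipped. Define

$$
\psi_i(z)=\begin{cases}z^{\oplus i}&\text{if }(i,z)\in\mathcal B\text{ or }(i,z^{\oplus i})\in\mathcal B,\\ z&\text{otherwise.}\end{cases}
$$

Each $\psi_i$ is a bijection. Choose $b=z^0$ uniformly, put $z^i=\psi_i(z^{i-1})$, and let $a=z^h$. Then $z^i=(a_1,\dots,a_i,b_{i+1},\dots,b_h)$, and every $z^i$ is uniform. The expected number of flips is thus at most $2|\mathcal B|/2^h\le h/2$, so some outcome $(a,b)$ is a point.

Whenever $a_i=b_i$, step $i$ made no flip, and so $(i,z^i)\notin\mathcal B$. This point is therefore uncovered. Hence every cover has weight above $h2^h/4$.

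By Lemma 7, the integrality gap of (1) is at least $(h2^h/4)/(2^{h+1}+1)\ge h/10$. We have $L\le2^{h+1}$ in cases (A) and (B), and $\log\log 4U=O(h)$ in case (C). Taking $h$ as large as the given bound permits yields a gap of $\Omega(\alpha)$. When both bounds are given, we use the larger of the two gaps. The matching upper bound is Theorem 1. □

### 3.3. Hardness of approximation

Box covering can simulate vertex cover in an $h$-partite hypergraph. We encode the $i$th vertex of a hyperedge by two letters $a_i$ and $b_i$, and only a box of index $i$ fixes both of them. The encoding is a standard two-source extractor, analyzed through Lindsey's lemma as in [5]. Replacing coordinates by two-party gadgets is an idea from lifting theorems in communication complexity [15].

**Lemma 8.** *Let a hypergraph have parts $\mathcal V_1,\dots,\mathcal V_h$, each of size $2^s$, and let every hyperedge $e=(e_1,\dots,e_h)$ have one vertex in each part. Let the vertices have positive integer weights $w$ with total $W_0$, and let $\tau$ be the minimum weight of a vertex cover. Suppose that each vertex has at most $D$ neighbors, that is, other vertices sharing a hyperedge with it.*

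*In time polynomial in $|A|^h$, one can construct a box covering instance with the same $h$, with $\log|A|=O(D+\log W_0)$ and $W\le h|A|^{h+2}$, whose optimum lies between $\Gamma(\tau-1)$ and $\Gamma(\tau+1)$. Here $\Gamma=|A|^{h+1}/2^s\ge1$.*

**Proof.** *The encoding.* Let $A$ be the smallest field of characteristic 2 with $|A|^{1/2}\ge2^{D+s}W_0$. Identify each part with $\{0,1\}^s$. For $a,b\in A$, let $g(a,b)$ consist of the first $s$ coordinates of the product $ab$ in a fixed binary basis.

For uniform independent $a,b$, all $P,P'\subseteq A$ and all $v\in\{0,1\}^s$, we claim that

$$
\bigl|\,2^s\Pr(a\in P,\ b\in P',\ g(a,b)=v)-\Pr(a\in P,\ b\in P')\,\bigr|\le\frac{2^{-D}}{W_0}.\tag{5}
$$

To see this, expand $2^s\mathbf 1[g=v]=\sum_\chi\chi(v)\chi(g)$ over the characters $\chi$ of $\{0,1\}^s$. The trivial character gives the second probability. For any other $\chi$, the $\pm1$ matrix with entries $\chi(g(a,b))$ has orthogonal rows. Its sum over $P\times P'$ therefore has absolute value at most $|A|^{3/2}$. The total error is at most $2^s|A|^{-1/2}$, which proves (5).

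Write $g_i=g(a_i,b_i)$, regarded as a vertex of $\mathcal V_i$. Take all boxes, and give a box of index $i$ the weight $w(g_i)$. The points are the pairs $(a,b)$ for which $(g_1,\dots,g_h)$ is a hyperedge. The size bounds hold because $2^s\le W_0\le|A|$.

*Upper bound.* Given a minimum-weight vertex cover, take all boxes whose vertex $g_i$ belongs to it. They cover all points. By (5) with $P=P'=A$, their weight is at most $\Gamma\tau(1+1/W_0)\le\Gamma(\tau+1)$.

*Lower bound.* We remove the encoding one part at a time. For $0\le i\le h$, an *$i$-scheme* consists of

- a set $C(b_{i+1},\dots,b_h)\subseteq\mathcal V_1\cup\dots\cup\mathcal V_i$ for each value of its arguments, and
- a 0–1 function $F_j(a_{i+1},\dots,a_j;\,b_j,\dots,b_h)$ for each $j>i$.

We require the following for all $a_{>i}$ and $b_{>i}$. If a hyperedge $e$ has $e_j=g_j$ for all $j>i$, then $e$ meets $C(b_{>i})$, or $F_j=1$ for some $j>i$. The cost of the scheme is

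$$
\mathbb E\Bigl[w(C(b_{>i}))+2^s\sum_{j>i}w(g_j)F_j\Bigr],
$$

where all letters are uniform and independent. A box cover of weight $\Gamma w'$ is a 0-scheme of cost $w'$. An $h$-scheme is a vertex cover, and its cost is its weight. It therefore suffices to turn an $(i-1)$-scheme into an $i$-scheme at an extra cost of at most $w(\mathcal V_i)/W_0$.

Given an $(i-1)$-scheme, call $v\in\mathcal V_i$ *needed* at $(a_i,b_i,b_{>i})$ if there are a hyperedge $e$ and letters $a_{>i}$ such that

- $e_i=v$, and $e_j=g_j$ for all $j>i$;
- $e$ does not meet $C(b_i,b_{>i})$;
- $F_j=0$ for all $j>i$.

This definition does not require $g_i=v$. If $v$ is needed and $g_i=v$ does hold, then the requirement on the scheme forces $F_i=1$.

Fix $v$ and $b_{>i}$. The functions $F_j$ with $j>i$ do not depend on $b_i$. So whether $v$ is needed depends on $b_i$ only through the intersection of $C(b_i,b_{>i})$ with the neighbors of $v$. This intersection takes at most $2^D$ values. The pairs $(a_i,b_i)$ at which $v$ is needed thus form a disjoint union of at most $2^D$ product sets. Applying (5) to each, and averaging over $b_{>i}$, gives

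$$
\Pr(v\text{ is needed})\le2^s\Pr(g_i=v,\ F_i=1)+1/W_0.\tag{6}
$$

Now discard $F_i$ and add all needed vertices to $C$. For each fixed pair $(a_i,b_i)$, the result is an $i$-scheme, by the definition of a needed vertex. Multiply (6) by $w(v)$ and sum over $v\in\mathcal V_i$. This shows that the average cost of these $i$-schemes exceeds the old cost by at most $w(\mathcal V_i)/W_0$. We keep the cheapest one. □

We use the following form of the hardness of label cover. It follows from the bounded-occurrence PCP theorem and parallel repetition [7,14].

**Label cover theorem.** *There is a constant $c\ge2$ with the following property. For each integer $k\ge1$, a Boolean formula of size $\nu$ can be transformed in time $\nu^{O(k)}$ into:*

- *a bipartite graph with edge set $E$, no isolated vertices and maximum degree at most $c^k$;*
- *a label set $[R]=\{1,\dots,R\}$ with $R\le c^k$;*
- *a map $\pi_{zz'}:[R]\to[R]$ for each edge, with left end $z$ and right end $z'$.*

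*A labeling satisfies an edge if $\pi_{zz'}$ maps the label of $z$ to that of $z'$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than $4^{-k}|E|$ edges.*

**Proof of Theorem 3.** We write the set cover reduction of Lund and Yannakakis [10] in partite form. There are $h=2R$ parts, one for each choice of a side of the graph and a label $\beta$. This part contains:

- a vertex $(z,\beta)$ of weight $\deg z$ for each graph vertex $z$ on that side;
- a dummy vertex of weight $2^{k+1}|E|$ for each edge.

Pad the parts with isolated vertices of weight 1 to the least common size of the form $2^s$.

For every edge $zz'$ and every $S\subseteq[R]$, create a hyperedge. It contains $(z,\beta)$ whenever $\pi_{zz'}(\beta)\in S$, and $(z',\beta)$ whenever $\beta\notin S$. In every remaining part it contains the dummy of $zz'$. Each vertex has at most $D=4Rc^k$ neighbors, and $W_0=\nu^{O(k)}$.

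If the formula is satisfiable, a labeling that satisfies every edge gives a vertex cover of weight $2|E|$.

If it is not satisfiable, we claim that $\tau\ge2^{k+1}|E|$. It suffices to consider a cover without dummies. Let $\mathcal L(z)$ be the set of labels that it contains at $z$. The hyperedge with $S=\mathcal L(z')$ shows that some $\beta\in\mathcal L(z)$ has $\pi_{zz'}(\beta)\in\mathcal L(z')$.

Choose a uniform label from each list independently. Edge $zz'$ is satisfied with probability at least $m_{zz'}^{-2}$, where $m_{zz'}=(|\mathcal L(z)|+|\mathcal L(z')|)/2$. By convexity, the average of $m_{zz'}$ over the edges must be at least $2^k$. The weight of the cover is at least $2\sum m_{zz'}$, which proves the claim.

Apply Lemmas 8 and 7. If the formula is satisfiable, the optimum of (1) is at most

$$
\Gamma(2|E|+1)+1\le4\Gamma|E| .
$$

Otherwise it is at least $\Gamma(2^{k+1}|E|-1)\ge2^k\Gamma|E|$. An approximation ratio below $2^{k-2}$ therefore decides satisfiability. The instance is constructed in time $\Lambda^{O(1)}$, and

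$$
\log\Lambda=O\bigl(h(D+\log W_0)\bigr)=O(c^{3k}\log\nu),\qquad\alpha=O(\log\Lambda).
$$

For constant $k$, the reduction is polynomial. This proves the first assertion.

For $k=\lceil\log\log\nu\rceil$, we have $\log\Lambda=O((\log\nu)^{c'})$ for a constant $c'$, so the reduction is quasi-polynomial. The gap is at least $(\log\nu)/4$. For any fixed positive $\gamma<1/c'$, this exceeds $O(\alpha^\gamma)$ when $\nu$ is large, which proves the second assertion. □

If the strings $a$ are also numbered lexicographically, with $a_1$ most significant, then every box is an axis-parallel rectangle. The proof thus also shows that covering points in the plane by weighted axis-parallel rectangles has no constant-factor approximation unless P = NP. The closest earlier result we know is APX-hardness [4].

## 4. Conclusions

With metric shipping costs, any fractional capacity plan can be rounded as the scenario unfolds, at a loss of $O(\log 2L+\log\log 4U)$. This order is the best possible relative to the LP relaxation of (1). We have not optimized the constants.

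Unless P = NP, no other method removes the dependence on $L$ or on $U$. In particular, the single-resource model of [18] has no constant-factor approximation once contracts may cover arbitrary future intervals. For cases (A)–(C), our bounds place the best achievable ratio between $\alpha^\gamma$ and $O(\alpha)$, under the assumption of Theorem 3 extended to randomized algorithms. The exact exponent remains open.

## References

[1] S. Ahmed, A.J. King, G. Parija, A multi-stage stochastic integer programming approach for capacity expansion under uncertainty, J. Global Optim. 26 (2003) 3–24.

[2] B.M. Anthony, A. Gupta, Infrastructure leasing problems, in: Proc. IPCO, 2007.

[3] J. Byrka, A. Srinivasan, Approximation algorithms for stochastic and risk-averse optimization, SIAM J. Discrete Math. 32 (2018) 44–63.

[4] T.M. Chan, E. Grant, Exact algorithms and APX-hardness results for geometric packing and covering problems, Comput. Geom. 47 (2014) 112–124.

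[5] B. Chor, O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, SIAM J. Comput. 17 (1988) 230–261.

[6] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. STOC, 2014.

[7] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[8] K. Huang, S. Ahmed, The value of multistage stochastic programming in capacity planning under uncertainty, Oper. Res. 57 (2009) 893–904.

[9] S. Lattanzi, D. Panigrahi, O. Svensson, Online rounding and learning augmented algorithms for facility location, in: Proc. ICLR, 2026.

[10] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[11] M. Mahdian, Y. Ye, J. Zhang, Approximation algorithms for metric facility location problems, SIAM J. Comput. 36 (2006) 411–432.

[12] C. Nagarajan, D.P. Williamson, Offline and online facility leasing, Discrete Optim. 10 (2013) 361–370.

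[13] J. Pach, G. Tardos, Tight lower bounds for the size of epsilon-nets, J. Amer. Math. Soc. 26 (2013) 645–658.

[14] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[15] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403–435.

[16] D.B. Shmoys, É. Tardos, K. Aardal, Approximation algorithms for facility location problems, in: Proc. STOC, 1997.

[17] C. Swamy, D.B. Shmoys, Sampling-based approximation algorithms for multistage stochastic optimization, SIAM J. Comput. 41 (2012) 975–1004.

[18] M. Taghavi, K. Huang, Stochastic capacity expansion with multiple sources of capacity, Oper. Res. Lett. 42 (2014) 263–267.

[19] M. Taghavi, K. Huang, A multi-stage stochastic programming approach for network capacity expansion with multiple sources of capacity, Naval Res. Logist. 63 (2016) 600–614.

[20] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, in: Proc. STOC, 2010.

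[21] X. Yu, S. Shen, On the value of risk-averse multistage stochastic programming in capacity planning, arXiv:2411.01370, 2024.
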